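\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb T^d}
\DeclareMathOperator*{\osc}{osc}

\title[Viscous incompressible MFG]{Classical Solutions of Viscous Incompressible Mean Field Games on the Torus in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Luo and Song used a Mean Field Game to solve a forward-backward system of Navier-Stokes type whose pressure is a prescribed, uniformly regular functional of the density. We take the pressure to be the unknown multiplier of an incompressibility constraint shared by several types of players. The control cost is quadratic, and the state space is the flat torus of any dimension. For every horizon and every uniformly smooth family of terminal costs, we prove that the system has a unique classical solution. No smallness is assumed, and the types may form a continuum. For finitely many types we also prove interior estimates that are independent of the boundary data. Consequently, in every dimension, the multiphase Br\"odinger problem with finitely many phases has a minimizer and a pressure that are smooth on the open time interval, for all endpoint densities compatible with the constraint.
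\end{abstract}

\maketitle

\section{Introduction}

In the incompressible Navier-Stokes equations
\begin{equation}\label{eq:nse}
(\partial_t+v\cdot\nabla)v=\tfrac12\Delta v-\nabla p,\qquad \nabla\cdot v=0,
\end{equation}
the pressure is an unknown. It is a nonlocal quadratic function of the velocity, and it destroys the maximum principle that makes the viscous Burgers equation globally solvable.

Hoping to bring Mean Field Games (MFG, see \cite{LL, HMC}) to bear on such equations, Luo and Song \cite{LS} coupled the momentum equation to a backward Fokker-Planck equation (FPK):
\begin{equation}\label{eq:ls}
(\partial_t+v\cdot\nabla)v=\tfrac12\Delta v-\nabla p[\rho],\qquad
\partial_t\rho+\nabla\cdot(\rho v)+\tfrac12\Delta\rho=0 .
\end{equation}
The data are a gradient initial velocity and a terminal density. After time reversal, \eqref{eq:ls} describes a Nash equilibrium, and they obtain a classical solution on $\mathbb T^3$. Their pressure is a given functional, assumed bounded in $C^2$ uniformly in $\rho$. Thus the main difficulty of \eqref{eq:nse} is removed by hypothesis.

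In this paper the pressure is determined by incompressibility. With a single population, the constraint $\rho=1$ forces a gradient velocity to vanish. We therefore give each player a type $a$ in a probability space $(\mathcal A,m)$ and constrain only the total density:
\begin{equation}\label{eq:sys}
\begin{array}{l}
(\partial_t+v_a\cdot\nabla)v_a=\frac12\Delta v_a-\nabla p,\qquad (t,x)\in(0,T)\times\T,\\[3pt]
\partial_t\rho_a+\nabla\cdot(\rho_av_a)+\frac12\Delta\rho_a=0,\\[3pt]
\int_{\mathcal A}\rho_a\,m(da)=1 .
\end{array}
\end{equation}
The mean velocity $\int\rho_av_a\,dm$ is divergence free and need not be a gradient. The boundary conditions corresponding to those of \cite{LS} are
\begin{equation}\label{eq:bc}
v_a(0,\cdot)=\nabla(h_a+q),\qquad \rho_a(T,\cdot)=\mu_a .
\end{equation}
Here $h_a$ and $\mu_a$ are given. The unknown $q$ is a pressure impulse, which makes the mean velocity divergence free at $t=0$. In the game, $-p$ and $q$ are the running and the terminal price of space.

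System \eqref{eq:sys} also has a variational origin. It is the optimality system of the entropic version of Brenier's least action principle \cite{Br}, known as the Br\"odinger problem. Arnaudon, Cruzeiro, L\'eonard and Zambrini \cite{ACLZ} introduced that problem. They derived its equations of motion under the assumption that the pressure is a regular function, and left this regularity open. Baradat \cite{Ba} formulated the multiphase version and proved that the pressure exists as a distribution; see also \cite{BM}. For the pressure in the inviscid problem we refer to \cite{AF}. For MFG with a density constraint on one population, see \cite{CMS} in the first order case, where a terminal price also appears, and \cite{MS} in the stationary second order case. The recent preprint \cite{DR} concerns duality and regularity for the Br\"odinger problem. We have not been able to consult its text and cannot compare results with it.

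Our contribution is twofold.
\begin{itemize}
\item In every dimension, \eqref{eq:sys}--\eqref{eq:bc} has a unique classical solution for uniformly smooth costs $h_a$ of any size and any measures $\mu_a$ compatible with the constraint (Theorem \ref{t:main}).
\item In every dimension, if there are finitely many types, the problem with both endpoint densities prescribed has a smooth solution and a smooth pressure for $0<t<T$. The bounds do not depend on the endpoint densities (Theorem \ref{t:plan}).
\end{itemize}
We do not treat a continuum of types with both endpoints prescribed; see Section \ref{s:remark}.

The proof starts from the Hopf-Cole transformation, as in \cite{LS, CLLP}. Since all types feel the same pressure, the quotient of two Hopf-Cole functions solves a scalar equation in which the pressure does not appear, and so it obeys the maximum principle. The resulting bound is invariant under the scaling of \eqref{eq:sys}. The drift of the scalar equation is a singular integral of the gradients of the quotients. This resembles the critical quasi-geostrophic equation, and from Caffarelli and Vasseur \cite{CV} we borrow the use of De Giorgi's method in frames that move with the averaged drift.

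Our drift is controlled only in local $L^2$ norms, and square integrability alone does not give local bounds in high dimension \cite{AD}. We therefore prove the oscillation lemma that we need; related results for divergence free drifts are in \cite{NU, SSSZ}. The logarithmic estimate and the $L^k$ iteration used below are Moser's \cite{Mo}, and the treatment of a degenerate weight follows Trudinger \cite{Tr}. Theorem \ref{t:plan} needs one more idea, because no bound on the quotients is available at either end. We obtain it from monotone quantities that mix the forward and the backward value functions.

\section{The main result}

\subsection{Notations}
Let $d\ge1$, $T>0$ and $\T=\mathbb R^d/\mathbb Z^d$. Functions on $\T$ are identified with periodic functions on $\mathbb R^d$. Any positive viscosity can be reduced to $1/2$ by rescaling time. We write $|f|_k$ for the $C^k(\T)$ norm, $\|f\|_\sigma$ for the $L^\sigma(\T)$ norm, and $\fint$ for an average. We set
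$$
L_v=\partial_t+v\cdot\nabla-\tfrac12\Delta,\qquad
\mathbf Q=\nabla\Delta^{-1}\nabla\cdot\,,\qquad
Q_R=(-R^2,0]\times B_R .
$$
The operator $\mathbf Q$ is bounded on $L^\sigma(\T)$ for $1<\sigma<\infty$, and on H\"older spaces of noninteger order.

All families indexed by $a\in\mathcal A$ are measurable in $a$. A family of functions is \emph{uniformly smooth} if each derivative is bounded on compact sets, uniformly in $a$. The functions $p(t,\cdot)$ and $q$ are normalized to have mean zero.

\begin{definition}
A \emph{smooth flow} on an interval $I$ is a uniformly smooth solution $(\rho_a,v_a,p)$ of \eqref{eq:sys} on $I\times\T$, in which every $\rho_a(t)$ is a probability density and every $v_a(t)$ is a gradient. A \emph{classical solution} of \eqref{eq:sys}--\eqref{eq:bc} is a smooth flow on $[0,T)$, together with a smooth $q$, such that $v_a(0)=\nabla(h_a+q)$ and $\rho_a(t)\to\mu_a$ weakly as $t\to T$, for every $a$.
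\end{definition}

\subsection{The problem setting and the main result}
Throughout, the $\mu_a$ are probability measures on $\T$ such that $\int\mu_a\,m(da)$ is Lebesgue measure. We call a family $(\rho_a,v_a)$ \emph{admissible} if
\begin{itemize}
\item $\rho_a$ is a weakly continuous curve of probability measures on $[0,T]$, which solves the FPK in \eqref{eq:sys} in distributions, with $\rho_a(T)=\mu_a$;
\item $\int\rho_a(t)\,m(da)$ is Lebesgue measure for every $t$;
\item the action $J_0(\rho,v)=\frac12\int_{\mathcal A}\int_0^T\!\int|v_a|^2\,d\rho_a(t)\,dt\,m(da)$ is finite.
\end{itemize}
We put $J_h=J_0+\int_{\mathcal A}\int h_a\,d\rho_a(0)\,m(da)$.

As in \cite{LS}, the game is played in the time $s=T-t$. A player of type $a$ who starts at time $s_0$ follows $dX_s=\xi_s\,ds+dW_s$, with an adapted square integrable control $\xi$, and pays
\begin{equation}\label{eq:cost}
\mathbb E\Big[\int_{s_0}^T\Big(\tfrac12|\xi_s|^2-p(T-s,X_s)\Big)ds+(h_a+q)(X_T)\Big].
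\end{equation}

\begin{theorem}\label{t:main}
Suppose that $\sup_a|h_a|_k<\infty$ for every $k$. Then \eqref{eq:sys}--\eqref{eq:bc} has a unique classical solution. It has the following properties.
\begin{enumerate}
\item On $[\delta,T-\delta]\times\T$, the derivatives of order $k\ge0$ of $\rho_a,v_a,p$ are bounded in terms of $d,T,k,\delta$ and $\sup_a|h_a|_0$ only.
\item If the $\mu_a$ have uniformly smooth densities, the solution is a smooth flow on the closed interval $[0,T]$.
\item The feedback $\xi_s=-v_a(T-s,X_s)$ minimizes \eqref{eq:cost} for every type, every $s_0>0$ and every starting point. Moreover, $(\rho_a,v_a)$ is the unique admissible minimizer of $J_h$, up to null sets.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:plan}
Let $\mathcal A=\{1,\dots,N\}$, with weights $m_a>0$. Let $\mu_a,\nu_a$ be any probability densities on $\T$ with $\sum m_a\mu_a=\sum m_a\nu_a=1$. Then $J_0$ has a unique minimizer among the admissible families with $\rho_a(0)=\nu_a$. Together with a pressure $p$, it is a smooth flow on $(0,T)$. On $[\delta,T-\delta]\times\T$, the derivatives of order $k\ge0$ of $\log\rho_a,v_a,p$ are bounded in terms of $d,T,k,\delta$ and $\min_am_a$ only.
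\end{theorem}

Written in terms of the current velocity $v_a+\frac12\nabla\log\rho_a$, the action $J_0$ differs from the functional of \cite[Problem 4]{Ba} only by the entropies of the endpoints. Thus Theorem \ref{t:plan} concerns the multiphase Br\"odinger problem with finitely many phases. The endpoints may be two arbitrary measurable partitions of the torus with matching volumes. We check in Section \ref{s:remark} that $p$ is the pressure of \cite{Ba}.

\subsubsection{Example}
Let the type of a player be its starting point, so that $\mathcal A=\T$, $m$ is Lebesgue measure and $\mu_x=\delta_x$. This gives the problem of \cite{ACLZ} with the endpoint constraint replaced by a penalty. Let $\mathbf R$ be the law of stationary Brownian motion on $\T$, and let $H$ denote relative entropy.

\begin{corollary}\label{c:soft}
Let $h(x,y)$ be Borel, with $\sup_x|h(x,\cdot)|_k<\infty$ for all $k$. Among the laws on $C([0,T];\T)$ whose time marginals are all uniform, the functional
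$$H(P\,|\,\mathbf R)+\mathbb E_P\,h(X_0,X_T)$$
has a unique minimizer. Conditionally on $X_0=x$, it is the diffusion with drift $-v_x(T-s,\cdot)$, where $(\rho_x,v_x,p)$ is the solution of Theorem \ref{t:main} with $h_x=h(x,\cdot)$. In particular its drifts and its pressure are smooth for $0<s\le T$.
\end{corollary}

One may take $h(x,y)=K(y-S(x))$, with $K$ any smooth penalty and $S$ any volume preserving Borel map.

\section{Analysis}

We will use one identity repeatedly. If $\partial_t\rho+\nabla\cdot(\rho v)+\frac12\Delta\rho=0$, then for every smooth $f$,
\begin{equation}\label{eq:prod}
\partial_t(\rho f)+\nabla\cdot(\rho vf-\rho\nabla f)+\tfrac12\Delta(\rho f)=\rho\,L_vf .
\end{equation}

\subsection{Elimination of the pressure}\label{s:elim}
For a smooth flow we can write $v_a=\nabla u_a$, where
\begin{equation}\label{eq:hjb}
\partial_tu_a+\tfrac12|\nabla u_a|^2-\tfrac12\Delta u_a+p=0 .
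\end{equation}
Each $u_a$ is determined up to a constant. For a classical solution we take $u_a(0)=h_a+q$. Fix a type $a_0$ and set
$$b=v_{a_0},\qquad \psi_a=u_{a_0}-u_a,\qquad w_a=e^{\psi_a}.$$
Subtracting two copies of \eqref{eq:hjb} gives $L_bw_a=0$. Integrating the FPK in $a$ gives $\nabla\cdot\int\rho_av_a\,dm=0$. Since $v_a=b-\nabla\psi_a$ and $b$ is a gradient, we arrive at
\begin{equation}\label{eq:red}
\begin{array}{l}
L_bw_a=0,\qquad \psi_a=\log w_a,\\[3pt]
\partial_t\rho_a+\nabla\cdot\big(\rho_a(b-\nabla\psi_a)\big)+\frac12\Delta\rho_a=0,\qquad \int\rho_a\,dm=1,\\[3pt]
b=\mathbf QF,\qquad F=\int\rho_a\nabla\psi_a\,dm .
\end{array}
\end{equation}
Conversely, take a uniformly smooth solution of \eqref{eq:red} with $\psi_a$ uniformly bounded, and write $b=\nabla U$. Then $v_a=b-\nabla\psi_a$ defines a smooth flow, whose pressure is $-(\partial_tU+\frac12|\nabla U|^2-\frac12\Delta U)$ minus its mean.

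Until the end of Subsection \ref{s:w}, we consider a uniformly smooth solution of \eqref{eq:red} on $[0,T]$, in which the $\rho_a$ are probability densities and $|\psi_a(0)|_0\le\kappa$ for all $a$. By the maximum principle, $|\psi_a|\le\kappa$ everywhere. Constants depend only on $d$ and $\kappa$ unless stated otherwise.

We have $L_{v_a}\psi_a=-\frac12|\nabla\psi_a|^2$ and $L_{v_a}e^{-\psi_a}=0$. Apply \eqref{eq:prod} to these two functions and integrate in $a$. The second shows that $r=\int\rho_ae^{-\psi_a}dm$ satisfies
\begin{equation}\label{eq:r}
\partial_tr+\nabla\cdot(rb)+\tfrac12\Delta r=0,\qquad e^{-\kappa}\le r\le e^{\kappa}.
\end{equation}
For the first, put
$$\Psi=\int\rho_a\psi_a\,dm,\qquad S=\int\rho_a(1+\psi_a)\nabla\psi_a\,dm,\qquad g=\int\rho_a|\nabla\psi_a|^2dm .$$
Then
\begin{equation}\label{eq:g}
\begin{gathered}
\partial_t\Psi+\nabla\cdot(b\Psi-S)+\tfrac12\Delta\Psi=-\tfrac12g,\\
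|\Psi|\le\kappa,\qquad |S|\le(1+\kappa)\sqrt g,\qquad |F|\le\sqrt g .
\end{gathered}
\end{equation}
The bounds in \eqref{eq:r} and \eqref{eq:g} hold because $\rho_a(t,x)\,m(da)$ is a probability measure at every point. No bound on an individual $\rho_a$ is used.

\subsection{Estimates on the drift}\label{s:drift}
Fix $t_0\in(0,T]$, $x_0\in\mathbb R^d$ and $0<R\le\sqrt{t_0}$. Let $\gamma_R$ solve
$$\gamma_R'(t)=\fint_{B_R(\gamma_R(t))}b(t,x)\,dx,\qquad\gamma_R(t_0)=x_0 .$$
Introduce the variables $(s,y)\in[-1,0]\times\mathbb R^d$ by $t=t_0+R^2s$ and $x=\gamma_R(t)+Ry$. Replace $b,F,S,g$ by $R(b-\gamma_R')$, $RF$, $RS$, $R^2g$, and keep the values of $w_a,r,\Psi$. We call this the \emph{$R$-frame}. The relations $L_bw_a=0$, \eqref{eq:r} and \eqref{eq:g} are unchanged, and now $\int_{B_1}b(s,y)\,dy=0$ for every $s$.

In the $R$-frame, at each time and for each ball,
\begin{equation}\label{eq:cz}
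\Big(\fint_{B_\ell(y)}\Big|b-\fint_{B_\ell(y)}b\Big|^2\Big)^{1/2}\le C\sum_{i\ge0}2^{-i}\Big(\fint_{B_{2^i\ell}(y)}g\Big)^{1/2}.
\end{equation}
Indeed, up to an additive constant, $b$ is the singular integral $\nabla\Delta^{-1}\nabla\cdot F$ on $\mathbb R^d$ of the bounded function $F$. The part of $F$ in $B_{2\ell}(y)$ is handled by $L^2$ boundedness, and the rest by the bound $C|x|^{-d-1}$ on the gradient of the kernel.

\begin{lemma}\label{l:morrey}
There is $K=K(d,\kappa)$ such that, in every $R$-frame,
\begin{equation}\label{eq:morrey}
\int_I\int_{B_\ell(y)}|b|^2\le K\ell^{\,d-1/4}
\end{equation}
for all $y\in B_1$, all $0<\ell\le1$ and all intervals $I\subset[-1,0]$ with $|I|\le\ell^2$.
\end{lemma}

\begin{proof}
We may assume $\ell=2^{j_0}$ with an integer $j_0\le0$. For $j\ge j_0$ let
$$G_j^2=\int_I\fint_{B_{2^j}(y)}g,\qquad A_j^2=\int_I\fint_{B_{2^j}(y)}|b|^2,\qquad G=\sup_{j\ge j_0}\frac{G_j}{1+|j|}.$$
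The number $G$ is finite because $g$ is bounded. By \eqref{eq:cz}, the mean square oscillation of $b$ on $B_{2^j}(y)$ has $L^2(I)$ norm at most $CG(1+|j|)$. The mean of $b$ vanishes on $B_1\subset B_2(y)$. Comparing the means on consecutive dyadic balls between the radii $2$ and $2^j$, we get
$$A_j\le CG(1+|j|)^2 .$$

Now test \eqref{eq:g} over $I$ with a cutoff that is independent of time, equals one on $B_{2^j}(y)$, and is supported in $B_{2^{j+1}}(y)$. Since $|I|\le4^j$,
$$G_j^2\le C\big(1+4^{-j}|I|+2^{-j}|I|^{1/2}(A_{j+1}+G_{j+1})\big)\le C(1+G)(1+|j|)^2 .$$
Hence $G^2\le C(1+G)$, and $G\le C$. It follows that $A_{j_0}^2\le C(1+|\log\ell|)^4\le C\ell^{-1/4}$.
\end{proof}

\subsection{An oscillation lemma}
The next lemma is a statement about linear equations.

\begin{lemma}\label{l:osc}
Let $b,r,w$ be smooth on $[-1,0]\times\mathbb R^d$. Assume \eqref{eq:r}, \eqref{eq:morrey} and $L_bw=0$. Then
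$$\osc_{Q_{1/4}}w\le(1-\eta)\osc_{Q_1}w,$$
where $\eta\in(0,1)$ depends only on $d,\kappa,K$.
\end{lemma}

\begin{proof}
For a function $\Phi$ and a cutoff $\zeta\ge0$, identity \eqref{eq:prod} gives
\begin{multline}\label{eq:loc}
\frac d{dt}\int r\Phi(w)\zeta+\frac12\int r\Phi''(w)|\nabla w|^2\zeta\\
=\int r\Phi(w)\big(\partial_t\zeta+b\cdot\nabla\zeta-\tfrac12\Delta\zeta\big)-\int r\,\nabla\Phi(w)\cdot\nabla\zeta .
\end{multline}
Suppose that $\zeta$ does not depend on time. Put $f=\Phi(w)$ and $\bar f(t)=\int rf\zeta\big/\int r\zeta$. Using \eqref{eq:loc} for $\Phi$ and for the constant $1$, we obtain
\begin{multline}\label{eq:mean}
\Big(\int r\zeta\Big)\bar f\,'+\frac12\int r\Phi''(w)|\nabla w|^2\zeta\\
=\int r(f-\bar f)\big(b\cdot\nabla\zeta-\tfrac12\Delta\zeta\big)-\int r\,\nabla f\cdot\nabla\zeta .
\end{multline}
For a convex Lipschitz $\Phi$, approximation gives \eqref{eq:mean} as an inequality $\le$, with the term containing $\Phi''$ omitted.

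\medskip\noindent
\emph{Step 1: a pointwise inequality.}
Let $f=(w-k)_+$ and $z=(t,x)$, and suppose $z+Q_{\ell_0}\subset Q_1$. Write $e_\ell=\ell^{-d}\iint_{z+Q_\ell}|\nabla f|^2$. We claim that
\begin{equation}\label{eq:chain}
f(z)\le C\ell_0^{-d-2}\iint_{z+Q_{\ell_0}}f+C\sum_{\ell=2^{-i}\ell_0,\ i\ge0}\ell^{-1/8}e_\ell^{1/2}.
\end{equation}
Let $\bar f_\ell$ be the mean above, with $\zeta$ a fixed bump function rescaled to $B_\ell(x)$. The bounds on $r$ and Poincar\'e's inequality give $\|f-\bar f_\ell\|\le C\ell\|\nabla f\|$, with norms in $L^2(B_\ell(x))$. Together with \eqref{eq:mean}, this yields
$$\bar f_\ell'\le C\ell^{-d}\|\nabla f\|\big(\|b\|+\ell^{d/2-1}\big),\qquad
|\bar f_{\ell/2}-\bar f_\ell|\le C\ell^{1-d/2}\|\nabla f\| .$$
By \eqref{eq:morrey}, the first inequality gives
$$\bar f_\ell(t_2)\le\bar f_\ell(t_1)+C\ell^{-1/8}e_\ell^{1/2}\qquad\hbox{for }t-\ell^2\le t_1\le t_2\le t .$$
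Let $c_\ell$ be the average of $\bar f_\ell$ over $(t-\ell^2,t-\ell^2/2)$. The interval for $\ell/2$ lies later than the one for $\ell$. Hence $c_{\ell/2}\le c_\ell+C\ell^{-1/8}e_\ell^{1/2}$. Since $c_\ell\to f(z)$ as $\ell\to0$, summation proves \eqref{eq:chain}.

\medskip\noindent
\emph{Step 2: there is $\varepsilon_0>0$ such that, if $w\le1$ on $Q_{1/2}$ and $|\{w>0\}\cap Q_{1/2}|\le\varepsilon_0$, then $w\le\frac12$ on $Q_{1/4}$.}
Set
$$k_n=\frac{1-2^{-n}}2,\quad R_n=\frac{1+2^{-n}}4,\quad E_n=\{w>k_n\}\cap Q_{R_n},\quad Y_n=\iint_{E_n}(1+|b|).$$
Let $f=(w-k_n)_+$, so that $f\le1$ on $Q_{1/2}$. Use \eqref{eq:loc} with $\Phi(w)=f^2$ and the square of a standard cutoff. This gives
\begin{equation}\label{eq:cacc}
\iint_{Q_{R_{n+1}}}|\nabla f|^2\le C4^nY_n .
\end{equation}
We claim that
\begin{equation}\label{eq:dg}
Y_{n+2}\le C^{n+1}Y_n^{1+\beta},\qquad 1+\beta=\frac{d+7/8}{d+1/2}.
\end{equation}
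Take $\ell_0=2^{-n-4}$. If $z\in E_{n+2}$, then $z+Q_{\ell_0}\subset Q_{R_{n+1}}$ and $f(z)\ge2^{-n-2}$. The first term on the right of \eqref{eq:chain} is at most $C\ell_0^{-d-2}Y_n$. If this number exceeds $2^{-n-3}$, then \eqref{eq:dg} follows from $Y_{n+2}\le Y_n$.

Otherwise, compare the sum in \eqref{eq:chain} with the convergent series $\sum\ell^{1/8}$. For each $z\in E_{n+2}$ we find $\ell\le\ell_0$ with
$$\iint_{z+Q_\ell}|\nabla f|^2\ge c\,4^{-n}\ell^{\,d+1/2}.$$
By Vitali's lemma, there are disjoint cylinders $(t_i,x_i)+Q_{\ell_i}$ of this kind such that the sets $\{|t-t_i|\le4\ell_i^2,\ |x-x_i|<3\ell_i\}\cap Q_1$ cover $E_{n+2}$. By \eqref{eq:morrey} and the Cauchy-Schwarz inequality, the integral of $1+|b|$ over the $i$-th set is at most $C\ell_i^{\,d+7/8}$. Using \eqref{eq:cacc}, we conclude that
$$Y_{n+2}\le C\sum_i\ell_i^{\,d+7/8}\le C\Big(\sum_i\ell_i^{\,d+1/2}\Big)^{1+\beta}\le C(16^nY_n)^{1+\beta}.$$
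This proves \eqref{eq:dg}. Since $Y_0\le\varepsilon_0+\sqrt{K\varepsilon_0}$, we have $Y_{2n}\to0$ when $\varepsilon_0$ is small, and Step 2 follows.

\medskip\noindent
\emph{Step 3: spreading of positivity.}
Normalize $w$ so that its infimum on $Q_1$ is $0$ and its supremum is $1$. Replacing $w$ by $1-w$ if necessary, assume that $w\ge\frac12$ on at least half of $(-1,-\frac12)\times B_{1/2}$. For $0<\varepsilon<\frac14$, use \eqref{eq:mean} with
$$f=-\log(w+\varepsilon)\ge-1,\qquad\zeta=(1-|x|^2)_+^4 .$$
Here $\Phi''(w)|\nabla w|^2=|\nabla f|^2$ and $|\nabla\zeta|^2+|\Delta\zeta|^2\le C\zeta$. The weighted Poincar\'e inequality of \cite{Mo} and the bounds on $r$ give $\int(f-\bar f)^2\zeta\le C\int|\nabla f|^2\zeta$. By Young's inequality,
\begin{equation}\label{eq:log}
\bar f\,'\le-c\int(f-\bar f)^2\zeta+\lambda(t),\qquad\lambda=C\Big(1+\int_{B_1}|b|^2\Big),\qquad\int_{-1}^0\lambda\le C_1 .
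\end{equation}
Suppose that $\bar f(-\frac12)\ge2C_1+2$. On $[-1,-\frac12]$, the function $y(t)=\bar f(t)+\int_t^{-1/2}\lambda$ is nonincreasing, so $y\ge2C_1+2$. Where $w\ge\frac12$ we have $f\le1$, and hence $\bar f-f\ge y/2$. Therefore$$(1/y)'\ge c\,\big|\{x\in B_{1/2}:w(t,x)\ge\tfrac12\}\big| .$$
Integration gives $\bar f(-\frac12)\le C$, and this bound now holds in either case.

By \eqref{eq:log} and $\bar f\ge-1$, it follows that $\iint_{Q_{1/2}}f^2\le C$, uniformly in $\varepsilon$. Thus
$$|\{w<\varepsilon\}\cap Q_{1/2}|\le C/\log^2(2\varepsilon).$$
Fix $\varepsilon$ so that the right side is at most $\varepsilon_0$. Step 2, applied to $1-w/\varepsilon$, gives $w\ge\varepsilon/2$ on $Q_{1/4}$.
\end{proof}

\subsection{Estimates on $w_a$}\label{s:w}

\begin{lemma}\label{l:holder}
There are $\theta\in(0,1)$ and $C$, depending only on $d$ and $\kappa$, such that for all $a$ and all $t_0\in(0,T]$,
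$$|w_a(t_0,x)-w_a(t_0,x_0)|\le C\big(|x-x_0|/\sqrt{t_0}\big)^\theta .$$
\end{lemma}

\begin{proof}
Let $\mathcal C_R$ be the set of points $(t,x)$ that correspond to $Q_1$ in the $R$-frame. We show that, for a small $\lambda=\lambda(d,\kappa)$, the set $\mathcal C_{\lambda R}$ lies in the cylinder $Q_{1/4}$ of the $R$-frame.

In that frame, $\gamma_{\lambda R}$ becomes a curve $y(s)$, $-\lambda^2\le s\le0$, with $y(0)=0$ and $y'=\fint_{B_\lambda(y)}b$. Follow it backward from a point $y_1\in B_1$ until it first reaches distance $\lambda$ from $y_1$. If this takes the time interval $I$, then by \eqref{eq:morrey},
$$\lambda\le C|I|^{1/2}\Big(\int_I\fint_{B_{2\lambda}(y_1)}|b|^2\Big)^{1/2}\le C|I|^{1/2}\lambda^{-1/8}.$$
So $|I|\ge c\lambda^{9/4}$, and at most $C\lambda^{-1/4}$ such steps fit in the time $\lambda^2$. Hence $|y|\le C\lambda^{3/4}$ as long as $y$ stays in $B_1$. Choosing $\lambda$ with $\lambda+C\lambda^{3/4}<\frac14$ gives the inclusion.

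Lemmas \ref{l:morrey} and \ref{l:osc} now give $\osc_{\mathcal C_{\lambda R}}w_a\le(1-\eta)\osc_{\mathcal C_R}w_a$. Iterate from $R=\sqrt{t_0}$, and note that $\mathcal C_R$ contains $\{t_0\}\times B_R(x_0)$.
\end{proof}

\begin{proposition}\label{p:smooth}
The following bounds hold uniformly in $a$. The constants depend on $d$, $\kappa$, $\delta$, the order of differentiation, an upper bound for $T$, and the additional bounds listed.
\begin{enumerate}
\item All derivatives of $w_a,\rho_a,b$ are bounded on $[\delta,T-\delta]$.
\item Given bounds on all $|w_a(0)|_k$, the derivatives are bounded on $[0,T-\delta]$. Moreover, $|\nabla w_a|_0$ and $\|b\|_\sigma$, for each $\sigma<\infty$, are bounded on $[0,T]$.
\item Given also bounds on all $|\rho_a(T)|_k$, the derivatives are bounded on $[0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M(t)=\sup_a|\nabla w_a(t)|_0$, a continuous function of $t$. We have $|F|\le e^\kappa M$, so $\|b\|_\sigma\le C_\sigma M$. Take $\sigma=2d/\theta$ and $\omega=\frac12-\frac\theta4$. For $0<s\le\min(t,1)$, Duhamel's formula gives
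\begin{equation}\label{eq:duh}
M(t)\le\sup_a\big|\nabla e^{s\Delta/2}w_a(t-s)\big|_0+C_2\,s^\omega\sup_{[t-s,t]}M^2 .
\end{equation}
If $t-s\ge\delta/2$, the first term is at most $C_\delta s^{(\theta-1)/2}$ by Lemma \ref{l:holder}.

Choose $t$ maximizing $(t-\delta/2)^\omega M(t)$ on $[\delta/2,T]$, and suppose that the maximum is large. Define $s$ by $C_2s^\omega M(t)=\frac18$. Then $s\le1$ and $s\le\frac12(t-\delta/2)$, so $M\le\sqrt2\,M(t)$ on $[t-s,t]$. Thus \eqref{eq:duh} becomes
$$M(t)\le C_\delta M(t)^{(1-\theta)/(1-\theta/2)}+\tfrac14M(t).$$
The exponent is less than one, so the maximum is bounded. This bounds $M$ on $[\delta,T]$ for every $\delta>0$. In case (2), take $s=t$ in \eqref{eq:duh}. The first term is then at most $M(0)$, and a continuity argument gives $M\le2M(0)+1$ on an initial interval whose length is controlled by $M(0)$. So $M$ is bounded on $[0,T]$.

The remainder is a linear bootstrap. Wherever $M$ is bounded, the drifts $b$ and $v_a=b-\nabla\psi_a$ are bounded in $L^\infty_tL^\sigma_x$ for all $\sigma<\infty$. Aronson's estimate \cite{Ar} for drifts in this class, with $\sigma>d$, bounds the probability density $\rho_a$ away from $t=T$. It also does so up to $t=T$ if $\rho_a(T)$ is bounded. Duhamel's formula then bounds $\rho_a$ and $\nabla w_a$ in $L^\infty_tC^{1/4}_x$.

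Suppose that $\rho_a$ and $\nabla w_a$ are bounded in $L^\infty_tC^\alpha_x$, with $\alpha$ not an integer. Then so are $F$, $b$, $b\cdot\nabla w_a$ and $\rho_av_a$. Duhamel's formula bounds $\rho_a$ and $\nabla w_a$ in $L^\infty_tC^{\alpha+1/2}_x$. Each step requires moving away from $t=0$ only if $w_a(0)$ is not controlled, and away from $t=T$ only if $\rho_a(T)$ is not controlled. This gives all space derivatives. The time derivatives follow from \eqref{eq:red}.
\end{proof}

\subsection{Verification theorem}
We first record a duality formula. Let $v\in L^\sigma((0,T)\times\T)$, with $\sigma>d+2$, be smooth for $t<T$. For a smooth $f$ and $t<T$, let $\hat f$ solve $L_v\hat f=0$ on $[t,T]$ with $\hat f(t)=f$. By the $L^\sigma$ theory \cite{LSU}, $\hat f$ and $\nabla\hat f$ are H\"older continuous up to time $T$, with bounds depending on $f$ and on the norm of $v$. Moreover, $\hat f$ depends continuously on $v\in L^\sigma$. Any weakly continuous probability solution of the FPK with drift $v$ and terminal value $\mu$ satisfies
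\begin{equation}\label{eq:dual}
\int f\,d\rho(t)=\int\hat f(T)\,d\mu .
\end{equation}
In particular, there is at most one such solution.

\begin{lemma}[Verification theorem]\label{l:ver}
Let the $h_a$ be uniformly smooth. Every classical solution has property \emph{(3)} of Theorem \ref{t:main}, and there is at most one classical solution.
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{eq:hjb}, the cost \eqref{eq:cost} from $X_{s_0}=x$ equals
$$u_a(T-s_0,x)+\frac12\,\mathbb E\int_{s_0}^T|\xi_s+v_a(T-s,X_s)|^2ds .$$
This proves that the feedback is optimal.

Apply Proposition \ref{p:smooth}(2) on $[0,T']$ for each $T'<T$. The functions $\psi_a$ are uniformly Lipschitz in $x$ on $[0,T)$, and $v_a$ is bounded in $L^\infty_tL^\sigma_x$. Since $\int\rho_a|v_a|^2dm\le2|b|^2+C$, the solution is admissible. Let $(\tilde\rho,\tilde v)$ be any admissible family. For $t<T$ and $m$-a.e.\ $a$, equation \eqref{eq:hjb} gives
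$$\frac d{dt}\int u_a\,d\tilde\rho_a=\int\Big(\tfrac12|\tilde v_a|^2-\tfrac12|\tilde v_a-v_a|^2-p\Big)d\tilde\rho_a .$$
Integrate over $(0,t)$ and in $a$, and subtract the same identity for $(\rho,v)$. The terms containing $p$, $q$ and $u_{a_0}$ cancel, because both families have uniform total density. The boundary term remaining at time $t$ is, up to sign,
$$\int_{\mathcal A}\int\psi_a(t)\,d(\tilde\rho_a-\rho_a)(t)\,m(da).$$
It tends to zero as $t\to T$, since the $\psi_a$ are uniformly Lipschitz and both curves end at $\mu_a$. Therefore
$$J_h(\tilde\rho,\tilde v)-J_h(\rho,v)=\frac12\int_{\mathcal A}\int_0^T\!\!\int|\tilde v_a-v_a|^2\,d\tilde\rho_a(t)\,dt\,m(da).$$
If the right side vanishes, then $\tilde\rho_a$ solves the FPK with drift $v_a$ for a.e.\ $a$, and $\tilde\rho_a=\rho_a$ by \eqref{eq:dual}.

Finally, two classical solutions both minimize $J_h$. Their densities are positive for $t<T$ by the strong maximum principle, so their velocities agree for a.e.\ $a$. One such type determines $p$ and $q$. These determine every $v_a$, and then \eqref{eq:dual} determines every $\rho_a$. The uniqueness argument is that of Lasry and Lions \cite{LL}.
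\end{proof}

\subsection{The proof of Theorem \ref{t:main} and of Corollary \ref{c:soft}}
Assume first that the $\mu_a$ have uniformly smooth densities. Given $\tau\in[0,1]$ and $b\in C([0,T]\times\T;\mathbb R^d)$, do the following.
\begin{itemize}
\item Solve $L_bw_a=0$ with $w_a(0)=e^{-\tau h_a}$.
\item Solve the FPK with drift $b-\nabla\log w_a$ and terminal value $\mu_a$.
\item Put $\Phi(b,\tau)=\mathbf QF$, where $F=\int\rho_a\nabla\log w_a\,dm$.
\end{itemize}
For bounded sets of $b$, the linear theory \cite{LSU} bounds $\nabla\log w_a$ and $\rho_a$ in a H\"older space of $(t,x)$, uniformly in $a$. Hence $\mathbf QF$ is bounded in a H\"older space of smaller exponent. By these bounds and uniqueness for the linear problems, $\Phi$ is continuous and compact. Also $\Phi(\cdot,0)=0$.

Let $b=\Phi(b,\tau)$ and $\bar\rho=\int\rho_a\,dm$. Since $\nabla\cdot F=\nabla\cdot b$,
$$\partial_t(\bar\rho-1)+\nabla\cdot\big((\bar\rho-1)b\big)+\tfrac12\Delta(\bar\rho-1)=0,\qquad\bar\rho(T)=1 .$$
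Thus $\bar\rho=1$, and the fixed point solves \eqref{eq:red}. It is uniformly smooth by the bootstrap at the end of the proof of Proposition \ref{p:smooth}. Part (3) of that proposition then bounds $b$ independently of $\tau$. The Leray-Schauder theorem \cite[Theorem 11.6]{GT} gives a fixed point for $\tau=1$. By Subsection \ref{s:elim}, we obtain a smooth flow on $[0,T]$ that satisfies \eqref{eq:bc} with $\nabla q=b(0)$.

For general $\mu_a$, solve the problem with the data $\mu_a^\varepsilon=e^{\varepsilon\Delta}\mu_a$. The bounds of Proposition \ref{p:smooth}(2) are uniform in $\varepsilon$. Along a subsequence, $b^\varepsilon$ therefore converges with all derivatives on compact subsets of $[0,T)\times\T$, and in $L^\sigma((0,T)\times\T)$ for all $\sigma<\infty$. Along the same subsequence and for every $a$, the solutions $w_a^\varepsilon$ of the linear equation converge. Hence $v_a^\varepsilon$ converges in $L^\sigma$, and $\rho_a^\varepsilon(t)$ converges by \eqref{eq:dual}. The uniform bounds make these convergences smooth for $t<T$, and the limit solves \eqref{eq:red}. It also satisfies \eqref{eq:dual}, so $\rho_a(t)\to\mu_a$ as $t\to T$. This proves existence.

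Property (1) is Proposition \ref{p:smooth}(1), with $\kappa=\sup_a|h_a|_0$. Lemma \ref{l:ver} gives uniqueness and property (3). Property (2) follows from uniqueness and the first construction. \qed

\begin{proof}[Proof of Corollary \ref{c:soft}]
The drift $-v_x(T-s,\cdot)$ belongs to $L^\infty_sL^\sigma$ for every finite $\sigma$, so it defines a unique diffusion started at $x$ \cite{KR}. By \eqref{eq:dual}, its marginals are $\rho_x(T-s)$. Let $P$ be the mixture of these laws over $x$. It has uniform marginals, and by Girsanov's theorem the functional takes the value $J_h(\rho,v)$ at $P$.

Any competitor of finite entropy has a drift $\xi$ such that its entropy equals $\frac12\mathbb E\int|\xi_s|^2ds$ \cite{Le}. Its marginals conditioned on $X_0=x$, with the velocities $-\mathbb E[\xi_s\,|\,X_0=x,X_s]$, form an admissible family after time reversal. By Jensen's inequality, the value of $J_h$ on this family is at most the value of the functional. Theorem \ref{t:main}(3) shows that $P$ is a minimizer. Uniqueness follows from the strict convexity of the entropy.
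\end{proof}

\subsection{Estimates for finitely many types}
Let $\mathcal A=\{1,\dots,N\}$ and $\Lambda=1/\min_am_a$, so that $N\le\Lambda$ and $\rho_a\le\Lambda$. Consider any smooth flow on $(0,T)$. Its densities are positive. The functions $z_a=u_a+\log\rho_a$ solve
\begin{equation}\label{eq:hjb2}
\partial_tz_a+\tfrac12|\nabla z_a|^2+\tfrac12\Delta z_a+p=0 .
\end{equation}
Reversing time and replacing $(u_a,z_a)$ by $(-z_a,-u_a)$ gives another smooth flow. Fix the constants in the $u_a$ by requiring $\int\rho_1(u_i-u_1)\,dx=0$ at $t=T/2$, for all $i$.

In this subsection, \emph{locally bounded} means bounded on each compact subinterval of $(0,T)$ by a constant that depends only on that subinterval, on $d,T,\Lambda$, and on the exponents involved.

\begin{proposition}\label{p:bound}
The quantities $|u_i-u_j|_0$ and $|z_i-z_j|_0$ are locally bounded.
\end{proposition}

\begin{proof}
Define
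$$\mathcal N^2=1+\sum_{i,j}\big(|u_i-u_j|^2+|z_i-z_j|^2\big),\qquad
\mathcal D_u=\sum_{i,j}|\nabla(u_i-u_j)|^2 .$$
Define $\mathcal D_z$ likewise, and put $\mathcal D=\mathcal D_u+\mathcal D_z$. Since $\sum m_i\rho_i=1$, we have $\nabla\log\rho_a=\sum_im_i\rho_i\nabla\log(\rho_a/\rho_i)$. Therefore
\begin{equation}\label{eq:fisher}
|\nabla\log\rho_a|^2\le2\mathcal D .
\end{equation}

\medskip\noindent
\emph{Step 1: the energy.}
By \eqref{eq:prod} and \eqref{eq:hjb},
\begin{equation}\label{eq:pair}
\frac d{dt}\int\rho_a(u_i-u_a)=-\frac12\int\rho_a|\nabla(u_i-u_a)|^2 .
\end{equation}
By antisymmetry,
$$Y:=\sum_{a,i}m_am_i\int\rho_a(u_i-u_a)=\sum_{a,i}m_am_i\int(\rho_a-1)(u_i-u_a).$$
The second expression and Poincar\'e's inequality give $Y^2\le C\int\mathcal D_u$. For each $a$ we have $\sum_im_i|\nabla(u_i-u_a)|^2\ge c\,\mathcal D_u$. Hence \eqref{eq:pair} gives
$$Y'\le-c\int\mathcal D_u\le-c'Y^2 .$$
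It follows that $|Y|\le C/\min(t,T-t)$, and so $\iint\mathcal D_u$ is locally bounded. By time reversal, so is $\iint\mathcal D$. By \eqref{eq:pair} and our normalization, $\int\rho_1(u_i-u_1)$ is locally bounded too.

Consequently, on each compact subinterval and for $\sigma\ge1$,
\begin{equation}\label{eq:pin}
\|\mathcal N(t)\|_\sigma\le C+C\sum_f\inf_{c\in\mathbb R}\|f(t)-c\|_\sigma ,
\end{equation}
where $f$ ranges over the functions $u_i-u_1$ and $z_i-z_1$. Indeed, the optimal constant for $u_i-u_1$ is controlled by the bound on its $\rho_1$-average. The difference of the two functions is $\log(\rho_i/\rho_1)$. It is at most $\log2\Lambda$ on $\{\rho_1\ge\frac12\}$ and at least $-\log2\Lambda$ on $\{\rho_i\ge\frac12\}$. Both sets have measure at least $1/(2\Lambda)$, and this controls the other constant. In particular, $\iint\mathcal N^2$ is locally bounded.

\medskip\noindent
\emph{Step 2: monotone quantities.}
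For a pair of types $(a,j)$, let $m'=\frac12(m+\delta_j)$ and set
\begin{align*}
\psi&=\sum_im_i'(u_i-u_a),& D_u&=\sum_im_i'|\nabla(u_i-u_a)|^2,\\
\chi&=\sum_im_i'(z_a-z_i),& D_z&=\sum_im_i'|\nabla(z_a-z_i)|^2 .
\end{align*}
Then $D_u\ge|\nabla\psi|^2$, $D_z\ge|\nabla\chi|^2$ and $D_u+D_z\ge c\,\mathcal D$. For fixed $a$, varying $j$ recovers all the differences, so
\begin{equation}\label{eq:norm}
\mathcal N\le C\big(1+\max_j(|\psi|+|\chi|)\big).
\end{equation}
Write $\rho=\rho_a$ and $V=\frac12\nabla(u_a+z_a)$, so that $\partial_t\rho+\nabla\cdot(\rho V)=0$. Equations \eqref{eq:hjb} and \eqref{eq:hjb2} give
\begin{align*}
(\partial_t+V\cdot\nabla)\psi&=\frac{\nabla\cdot(\rho\nabla\psi)}{2\rho}-\frac12D_u,\\
(\partial_t+V\cdot\nabla)\chi&=-\frac{\nabla\cdot(\rho\nabla\chi)}{2\rho}+\frac12D_z .
\end{align*}
Let $Z=\alpha\psi-\beta\chi$ with $\alpha,\beta>0$. On integrating by parts, the terms in $\nabla\psi\cdot\nabla\chi$ cancel, and
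\begin{multline}\label{eq:key}
\frac d{dt}\int\rho\,\Phi(Z)=-\frac12\int\rho\,\Big[\Phi'(Z)(\alpha D_u+\beta D_z)\\
+\Phi''(Z)\big(\alpha^2|\nabla\psi|^2-\beta^2|\nabla\chi|^2\big)\Big].
\end{multline}

\medskip\noindent
\emph{Step 3: $\iint\mathcal N^k$ is locally bounded for every $k$.}
Let $k\ge2$, $\Phi(0)=0$ and $\Phi'(Z)=(16k^2+Z^2)^{(k-1)/2}$. Then $|\Phi''|\le\Phi'/8$. For $(\alpha,\beta)=(1,2)$ or $(2,1)$, the bracket in \eqref{eq:key} is therefore at least $c\,\Phi'(Z)\mathcal D$. Sum over these two choices, over $j$, and over $a$ with the weights $m_a$. Multiply by a time cutoff $\zeta\ge0$ and integrate. By \eqref{eq:norm} and $\sum m_a\rho_a=1$,
$$\iint\zeta\,\mathcal N^{k-1}\mathcal D\le C\iint|\zeta'|\,\mathcal N^k .$$
Poincar\'e's inequality applied to $f|f|^{(k-1)/2}$ gives
$$\inf_c\|f-c\|_{k+1}^{k+1}\le C\int|f|^{k-1}|\nabla f|^2 .$$
With \eqref{eq:pin}, this carries the local bound from $k$ to $k+1$.

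\medskip\noindent
\emph{Step 4: $\int e^{\sigma\mathcal N(t)}dx$ is locally bounded for every $\sigma$.}
Take $\Phi=\exp$, $\alpha\ge1$ and $\beta=\frac12$. Put $f=(\rho e^Z)^{1/2}$ and $y=\int f^2$. The bracket in \eqref{eq:key} is at least $e^Z(D_u+\frac14D_z)$. By \eqref{eq:fisher},
$$y'\le-c\int f^2\mathcal D\le-c'\int|\nabla f|^2 .$$
The function $f_1=(f-\frac12\sqrt y)_+$ has $\|f_1\|_2^2\ge y/4$. Since $f^2\le\Lambda e^{C\mathcal N}$, when $y$ is large $f_1$ vanishes outside the set $E=\{\mathcal N\ge c\log y\}$. By Chebyshev's inequality, $|E|\le(C\|\mathcal N\|_d/\log y)^d$.

If $|E|\le\frac12$, the Faber-Krahn inequality gives $\|f_1\|_2^2\le C|E|^{2/d}\|\nabla f_1\|_2^2$. Thus, whenever $\|\mathcal N(t)\|_d\le C_3$ and $y(t)$ exceeds a constant depending on $C_3$,
$$\Big(\frac1{\log y}\Big)'\ge\frac c{C_3^2}.$$
Fix $\delta>0$ and $t\in[2\delta,T-\delta]$. By Step 3 we can choose $C_3$, independently of $t$, so that $\|\mathcal N\|_d\le C_3$ on at least half of $[t-\delta,t]$. If $y(t)$ is large, then $y$ is large on this whole interval, because $y$ is nonincreasing. Integration gives $\log y(t)\le CC_3^2/\delta$. Applying the same argument after time reversal, we find that
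$$\int\rho_a\big(e^{\alpha\psi-\chi/2}+e^{\alpha\chi-\psi/2}\big)dx\quad\hbox{is locally bounded for all }a,j\hbox{ and }\alpha\ge1 .$$

At each point some type $a$ has $\rho_a\ge1$. For that type and every $j$,
$$\psi+\chi=\log\rho_a-\sum_im_i'\log\rho_i\ge-\log\Lambda,$$
and hence $|\psi|+|\chi|\le2\max(\psi,\chi)+C$. The last integrand is at least $e^{(\alpha-1/2)\max(\psi,\chi)}$ at that point. Since $\alpha$ is arbitrary, \eqref{eq:norm} proves the claim.

\medskip\noindent
\emph{Step 5: the uniform bound.}
We have $|\log(\rho_a/\rho_i)|\le2\mathcal N$, and some $\rho_i$ is at least one. So $\rho_a^{-1}\le e^{2\mathcal N}$, and every $L^\sigma$ norm of $\rho_a^{-1}$ is locally bounded. Choose $\sigma_0\in(1,2)$ and $n>1$ with $W^{1,\sigma_0}(\T)\subset L^{2n}(\T)$. H\"older's inequality gives, with a locally bounded constant,
$$\Big(\int\rho_a|f|^{2n}\Big)^{1/n}\le C\int\rho_a\big(|\nabla f|^2+f^2\big).$$
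The function $w=e^{u_a-u_i}$ solves $L_{v_a}w=0$. For $k\ge2$, identity \eqref{eq:prod} yields
$$\frac d{dt}\int\rho_aw^k\le-\int\rho_a|\nabla w^{k/2}|^2 .$$
Let $n'=2-1/n>1$, and let $t_1<t_2<t_3$ lie in a compact subinterval. The last two inequalities, a time cutoff and H\"older's inequality give
$$\int_{t_2}^{t_3}\!\!\int\rho_aw^{kn'}\le\Big(\frac C{t_2-t_1}\int_{t_1}^{t_3}\!\!\int\rho_aw^k\Big)^{n'},$$
with $C$ independent of $k$. Moser's iteration starts at $k=2$, where Step 4 gives a bound. It shows that $\sup_xw$ is locally bounded. This bounds $u_a-u_i$ from above for all $a$ and $i$, and hence in absolute value. Time reversal gives the bound for $z_a-z_i$.
\end{proof}

\subsection{The proof of Theorem \ref{t:plan}}
By Proposition \ref{p:bound}, every smooth flow on $(0,T)$ has $|\log\rho_a|_0$ and $|u_a-u_1|_0$ locally bounded. Apply Proposition \ref{p:smooth}(1) on compact subintervals. It follows that every such flow satisfies the estimates stated in the theorem. It remains to approximate the minimizer by smooth flows.

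There is an admissible family with $\rho_a(0)=\nu_a$, which we build in three pieces.
\begin{itemize}
\item On $[0,T/3]$, take $\rho_a=e^{t\Delta/2}\nu_a$ and $v_a=-\nabla\log\rho_a$. The action is at most $\sum m_a\int\nu_a\log\nu_a\le\log\Lambda$.
\item On $[2T/3,T]$, take $\rho_a=e^{(T-t)\Delta/2}\mu_a$ and $v_a=0$.
\item In between, interpolate linearly between the two smooth positive densities, and put $\rho_av_a=-\nabla\Delta^{-1}(\partial_t\rho_a+\frac12\Delta\rho_a)$.
\end{itemize}
Let $J^*<\infty$ be the infimum of $J_0$ over all admissible families with $\rho_a(0)=\nu_a$.

In the variables $(\rho_a,\rho_av_a)$, the admissible set is convex, and $J_0$ is convex and weakly lower semicontinuous. Since $\rho_a\le\Lambda$, the action bounds $\rho_av_a$ in $L^2$, and hence $\partial_t\rho_a$ in $L^2_tH^{-2}_x$. By the direct method, the functional
$$J_0(\rho,v)+\frac n2\sum_am_a\big\|e^{\Delta}(\rho_a(0)-\nu_a)\big\|_2^2$$
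has an admissible minimizer $(\rho^n,v^n)$, and its minimum is at most $J^*$. Comparing along segments shows that $(\rho^n,v^n)$ also minimizes $J_{h^n}$, where
$$h_a^n=n\,e^{2\Delta}(\rho_a^n(0)-\nu_a).$$
These costs are smooth. By Theorem \ref{t:main}(3), $(\rho^n,v^n)$ is a smooth flow on $[0,T)$.

The interior estimates are uniform in $n$. A subsequence therefore converges to an admissible family $(\rho,v)$ that is a smooth flow on $(0,T)$ and satisfies these estimates. The penalty forces $\rho_a(0)=\nu_a$, and lower semicontinuity gives $J_0(\rho,v)\le J^*$. So $(\rho,v)$ is a minimizer.

Let $(\tilde\rho,\tilde v)$ be another minimizer, and compare with the midpoint of the two. Equality in the convexity inequality gives $\rho_a\tilde\rho_a|v_a-\tilde v_a|^2=0$ almost everywhere. Since $\rho_a>0$, both densities solve the FPK with the drift $v_a$, which is smooth on $(0,T)$. Hence $\|\rho_a(t)-\tilde\rho_a(t)\|_1$ is nondecreasing on $(0,T)$. Both densities belong to $C([0,T];L^2)$, because they solve backward heat equations with sources in $L^2_tH^{-1}_x$ and the same bounded terminal value. The norm thus tends to zero as $t\to T$, and $\tilde\rho=\rho$. \qed

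\section{Further remarks}\label{s:remark}

\subsection{The mean velocity}
Let $\bar v=\int\rho_av_a\,dm$ for a smooth flow with positive densities. Apply \eqref{eq:prod} to the components of $v_a$ and integrate in $a$. This gives
$$\partial_t\bar v+\int\partial_k\big(\rho_a\,\partial_kz_a\,v_a\big)dm=\tfrac12\Delta\bar v-\nabla p,\qquad\nabla\cdot\bar v=0,$$
with summation over $k$. Since $\int\rho_a\nabla z_a\,dm=\bar v$, this is \eqref{eq:nse} with an additional Reynolds stress, namely the covariance of $\nabla z_a$ and $v_a$ over the types. Our theorems give no regularity for \eqref{eq:nse} itself. The maximum principle used above depends on each $v_a$ being a gradient.

Averaging the last equation with its time reversal gives
$$\partial_t\bar v+\nabla\cdot\int\rho_a\Big(V_a\otimes V_a-\tfrac14\nabla\log\rho_a\otimes\nabla\log\rho_a\Big)dm=-\nabla p,$$
where $V_a=v_a+\frac12\nabla\log\rho_a$. This is the formula that characterizes the distributional pressure in \cite[Theorem 5]{Ba}. That distribution is therefore the smooth function of Theorem \ref{t:plan} when there are finitely many phases.

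\subsection{What is not covered}
In the original problem of \cite{ACLZ}, the joint law of the two endpoints is prescribed. This corresponds to a continuum of types with both ends fixed. The constants in Theorem \ref{t:main} depend on the size of the costs, and those in Theorem \ref{t:plan} depend on the smallest weight. Neither theorem therefore settles that problem for a general endpoint law. Proposition \ref{p:smooth} identifies what is missing in every dimension: an interior bound on the differences $u_a-u_{a'}$ that is uniform over the types. Finally, our derivative bounds are not uniform as the viscosity tends to zero.

\end{document}
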